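\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{thrm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{exam}{Example}

\newcommand{\rd}{\mathrm d}
\newcommand{\rE}{\mathrm E}
\newcommand{\rP}{\mathrm P}
\newcommand{\R}{\mathbb R}
\newcommand{\He}{\mathrm{He}}

\title{A Criterion for Eventual Log-Concavity of Convolution Powers, With Sharp Dependence on the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the distributions on $\R^d$ whose high convolution powers have log-concave densities, and we find the worst-case dependence on $d$ of the number of convolutions required. In particular, if all two-dimensional projections of a distribution have log-concave densities, then so does its $n$th convolution power for every $n>Kd$, where $K$ is a universal constant. The order $d$ is optimal, and one-dimensional projections do not suffice. We apply this to rapidly decreasing tempered stable distributions. For the isotropic $p$-tempered $\alpha$-stable process with $\alpha\in(0,2)$ and a spectral measure of mass one, the time needed to become log-concave is infinite when $p\le1$, finite but superlinear in $d$ when $1<p\le2$, and of exact order $d$ when $p>2$.
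\end{abstract}

\section{Introduction}

Rapidly decreasing tempered stable (RDTS) distributions were proposed in \cite{Kim} as models for financial returns. They, and the larger class of $p$-RDTS distributions, are obtained by multiplying a stable L\'evy measure by a factor such as $e^{-|x|^p}$ with $p>1$, which makes every exponential moment finite. Grabchak \cite{G21} gave an exact sampler in the finite variation case, see also \cite{G26} for classical tempering with infinite variation. As pointed out in \cite{G21}, the main obstacle to using these models is that their densities are not explicit. For many purposes, the best substitute for a formula is log-concavity. It makes location likelihoods unimodal, it passes to bridges and to conditional distributions, and it is the hypothesis behind general-purpose samplers \cite{Dev,LV}. Classical tempered stable distributions with $\alpha>0$ never have this property. We ask whether rapid tempering produces it and, more generally, which random walks and L\'evy processes become log-concave, and when.

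The central limit theorem does not answer this, because log-concavity must hold arbitrarily far into the tails. R\'enyi's conjecture that high convolution powers are unimodal, and its analogue for densities, are both false \cite{BK}. Sufficient conditions for log-concavity of sequences are given in \cite{OR,Zhang}. Selfdecomposable distributions on $\R$ are unimodal \cite{Y78}, and \cite{Y82} treats log-concavity for subordinators with L\'evy density $k(x)/x$, where $k$ is log-concave. Among $p$-RDTS distributions this covers only $\alpha=0$. Saddlepoint approximations \cite{Dan} can be uniform in the tails under regularity assumptions on the density \cite{BNK}, but the bounds on their relative error in growing dimension that we know of \cite{Kat,TR} need at least of order $d^2$ summands.

In this paper, we give a necessary and sufficient condition for eventual log-concavity in any dimension. Under this condition, of order $d$ summands are enough, and this order cannot be improved in general. For $p$-RDTS distributions with $\alpha>0$ there turn out to be two thresholds. The value $p=1$ decides whether log-concavity ever appears. In the isotropic case, the value $p=2$ decides whether it appears in a time that is linear in the dimension.

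Let $\mu$ be a distribution on $\R^d$. We always assume that $\mu$ is not concentrated on an affine hyperplane, and we call it log-concave if it has a log-concave Lebesgue density. We write $\mu^t$ for its convolution powers. Here $t$ is any positive real number if $\mu$ is infinitely divisible, and a positive integer otherwise. We call $\mu$ \emph{eventually log-concave} if $\mu^t$ is log-concave for all large $t$. Let
$$
M(\theta)=\int e^{\theta\cdot x}\mu(\rd x),\qquad \Theta=\{\theta\in\R^d:M(\theta)<\infty\},\qquad \kappa=\log M.
$$
When $\Theta$ is open and $\theta\in\Theta$, the tilted distribution $\mu_\theta(\rd x)=e^{\theta\cdot x-\kappa(\theta)}\mu(\rd x)$ has mean $\nabla\kappa(\theta)$, covariance matrix $\Sigma_\theta=\nabla^2\kappa(\theta)$, and characteristic function $\hat\mu_\theta$. Put $v_\theta(\xi)=\xi\cdot\Sigma_\theta\xi$. For $L\ge1$, we say that $\mu$ satisfies \emph{condition $F(L)$} if $\Theta$ is open and
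\begin{equation}\label{eq:F}
\sqrt{v_\theta(\xi)}\,|\hat\mu_\theta(\xi)|\le L\quad\mbox{for all }\theta\in\Theta,\ \xi\in\R^d.
\end{equation}
This condition is preserved by tilting and by surjective affine maps. Its necessity follows from standard facts.

\begin{prop}\label{prop:nec}
1. If $\mu$ is log-concave, then it satisfies $F(2)$.\\
2. The same holds if $d\ge2$ and the orthogonal projection of $\mu$ onto every two-dimensional subspace is log-concave.
\end{prop}

\begin{proof}
An integrable log-concave function decays exponentially. Applying this to the density of $\mu_\theta$ shows that $\Theta$ is open. If $X\sim\mu_\theta$ and $\xi\neq0$, then $\xi\cdot X$ has a log-concave density \cite{Pre}, which is bounded by $v_\theta(\xi)^{-1/2}$, see Lemma 5.5 in \cite{LV}. Being unimodal, this density has total variation at most $2v_\theta(\xi)^{-1/2}$, and integration by parts gives \eqref{eq:F}.

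For the second part, apply the first to a plane containing $\theta$ and $\xi$. This shows that the intersection of $\Theta$ with any line is relatively open, so the convex set $\Theta$ is open. It also gives \eqref{eq:F}.
\end{proof}

The converse is proved in Section \ref{sec:main}. Sections \ref{sec:id} and \ref{sec:rdts} treat infinitely divisible and $p$-RDTS distributions. Throughout, $G$ is a standard Gaussian vector in $\R^d$. On $\mathbb C^d$, we write $|z|$ for the Hermitian norm and $z\cdot z'=\sum z_iz_i'$. For a multilinear form $T$, we let $\|T\|$ be the supremum of $|T(z_1,\dots,z_k)|$ over complex unit vectors. The norm of a homogeneous polynomial is that of the associated symmetric multilinear form.

\section{Log-concavity when $F(L)$ holds}\label{sec:main}

Our main result is the following.

\begin{thrm}\label{thrm:main}
For every $L\ge1$ there is a constant $K_L$, depending only on $L$, with the following property. If $\mu$ is a distribution on $\R^d$ such that $\mu^\tau$ satisfies $F(L)$, then $\mu^t$ is log-concave for every $t>K_Ld\tau$. Moreover, for such $t$, it has a $C^2$ density $f_t$, and at each point $x=t\nabla\kappa(\theta)$, $\theta\in\Theta$, we have $f_t(x)>0$ and
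\begin{equation}\label{eq:hess}
\Big(1-\frac{K_Ld\tau}{t}\Big)(t\Sigma_\theta)^{-1}\le-\nabla^2\log f_t(x)\le\Big(1+\frac{K_Ld\tau}{t}\Big)(t\Sigma_\theta)^{-1}
\end{equation}
in the sense of quadratic forms.
\end{thrm}

We will tilt to the saddlepoint and invert the characteristic function, as in \cite{Dan,OR}. When $t/\tau$ is only a large multiple of $d$, the inversion integral oscillates and can differ from its Gaussian approximation by a factor that is exponential in $d$. We therefore expand its logarithm, as suggested for Laplace integrals in \cite{SM}, and we carry the expansion to an order proportional to $t/\tau$.

We need two lemmas. The first turns $F(L)$ into bounds that do not involve the dimension. For log-concave distributions, its cumulant bound of order three is the self-concordance property of \cite{BE}.

\begin{lemma}\label{lem:cum}
For every $L\ge1$ there is an $h\in(0,1)$, depending only on $L$, such that the following hold whenever $\mu$ satisfies $F(L)$ and has mean zero and identity covariance.\\
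1. For $z\in\mathbb C^d$ with $|z|<h$, we have $M(z)=\exp\{z\cdot z/2+\sum_{j\ge3}\kappa_j(z)\}$, where $\kappa_j$ is a homogeneous polynomial of degree $j$ with $\|\kappa_j\|\le h^{-j}$.\\
2. For $\xi\in\R^d$, we have $|\hat\mu(\xi)|\le(1+|\xi|^2)^{-h}$.
\end{lemma}

\begin{proof}
First let $d=1$ and $h_0=1/(1100L)$. We claim that $M(h_0)\le2$. Since $\Theta$ is open, $M$ is continuous as a map into $(0,\infty]$. Hence, if the claim fails, then $M(\theta)=2$ for some $\theta\in(0,h_0)$. By Chebyshev's inequality,
$$
\mu_\theta([-2,2])\ge \tfrac34\cdot\tfrac12e^{-1}>\tfrac18.
$$
Let $\sigma$ be the standard deviation of $\mu_\theta$. By \eqref{eq:F} and Plancherel's theorem, $\mu_\theta$ has a density whose squared $L^2$ norm is at most $L/\sigma$. The Cauchy--Schwarz inequality gives $1/64\le4L/\sigma$, so $\sigma\le256L$. A second use of Chebyshev's inequality gives $\kappa'(\theta)\le2+\sqrt8\,\sigma\le730L$. By convexity, $\log2=\kappa(\theta)\le\theta\kappa'(\theta)\le730/1100$, which is false. This proves the claim.

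For general $d$, let $X\sim\mu$. By the claim, $\rE e^{h_0e\cdot X}\le2$ for every real unit vector $e$. For complex $z$ with $|z|\le h_0/2$, Taylor's formula and the Cauchy--Schwarz inequality now give
$$
|M(z)-1|\le\tfrac12\rE\big[|z\cdot X|^2e^{|\mathrm{Re}\,z\cdot X|}\big]\le c_L|z|^2,
$$
where $c_L$ depends only on $L$. Thus $\log M$ is analytic and bounded by $1$ on a complex ball whose radius $h_1$ depends only on $L$. Cauchy's estimate on complex lines gives $|\kappa_j(z)|\le(|z|/h_1)^j$. The polarization formula then gives $\|\kappa_j\|\le(j^j/j!)h_1^{-j}\le(3/h_1)^j$. This proves the first part for any $h\le h_1/3$.

Next, $|\hat\mu(\xi)|\le L/|\xi|$, which is at most $1/2$ when $|\xi|\ge2L$. Every characteristic function satisfies $1-|\hat\mu(2\xi)|^2\le4(1-|\hat\mu(\xi)|^2)$. Iterating this gives $1-|\hat\mu(\xi)|^2\ge3|\xi|^2/(64L^2)$ for $|\xi|\le2L$. The second part follows from these two bounds after decreasing $h$.
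\end{proof}

The second lemma is a version of the Hamilton--Jacobi majorant method of Brydges and Kennedy \cite{BrK}. In our version the majorant is averaged over the length of a Gaussian vector, and this is the only place where the dimension enters.

Let $H=\sum_{j\ge3}H_j$ be a formal series of homogeneous polynomials on $\R^d$ with complex coefficients, where $H_j$ has degree $j$ and $\|H_j\|\le\eta_j$. Write $e^H=\sum_{w\ge0}Q_w$, where $Q_w$ is homogeneous of degree $w$. Give the variable $s$ weight two, and give $r$ and the coordinates of $x$ weight one. Then $\rE Q_w(x+\sqrt sG)$ is a polynomial in $(s,x)$ of weight $w$. Since $Q_0=1$ and $Q_1=Q_2=0$, we can define polynomials $u_w$ of weight $w$ by the formal identity
\begin{equation}\label{eq:u}
\sum_{w\ge0}\rE Q_w(x+\sqrt sG)=\exp\Big\{\sum_{w\ge3}u_w(s,x)\Big\}.
\end{equation}
Define polynomials $U_w$ of weight $w\ge3$, with nonnegative coefficients, by
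\begin{equation}\label{eq:U}
U_w(s,r)=\eta_wr^w+\frac12\sum_{\substack{i+j=w+2\\ i,j\ge3}}\int_0^s\partial_rU_i(s',r)\,\partial_rU_j(s',r)\,\rd s'.
\end{equation}
Thus $U=\sum U_w$ is the formal solution of $\partial_sU=\frac12(\partial_rU)^2$ with $U(0,r)=\sum\eta_jr^j$.

\begin{lemma}\label{lem:maj}
For all $w\ge3$, $k\ge0$, $s\ge0$, and $x\in\R^d$,
$$
\|\nabla_x^ku_w(s,x)\|\le\rE\big[(\partial_r^kU_w)(s,|x+\sqrt sG|)\big].
$$
\end{lemma}

\begin{proof}
The left side of \eqref{eq:u} solves the heat equation. Hence $u=\sum u_w$ satisfies $\partial_su=\frac12\Delta u+\frac12\nabla u\cdot\nabla u$ and $u(0,\cdot)=H$. Separating weights and applying Duhamel's formula gives
\begin{align*}
u_w(s,x)={}&\rE H_w(x+\sqrt sG)\\
&+\frac12\sum_{\substack{i+j=w+2\\ i,j\ge3}}\int_0^s\rE\big[(\nabla u_i\cdot\nabla u_j)(s',x+\sqrt{s-s'}G)\big]\rd s'.
\end{align*}
Here $i,j<w$, so we can use induction on $w$. For the first term, $\|\nabla^kH_w(y)\|$ is at most the value of $\partial_r^k(\eta_wr^w)$ at $r=|y|$. For the others, Leibniz's rule and the Cauchy--Schwarz inequality give
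$$
\|\nabla^k(\nabla u_i\cdot\nabla u_j)\|\le\sum_{l=0}^k\binom kl\|\nabla^{l+1}u_i\|\,\|\nabla^{k-l+1}u_j\|.
$$
Let $G'$ be an independent copy of $G$ and set $Y=|y+\sqrt{s'}G'|$. By induction, at the point $(s',y)$ the right side is at most
$$
\sum_{l=0}^k\binom kl\rE\big[\partial_r^{l+1}U_i(s',Y)\big]\rE\big[\partial_r^{k-l+1}U_j(s',Y)\big]\le\rE\big[\partial_r^k(\partial_rU_i\,\partial_rU_j)(s',Y)\big].
$$
The last inequality holds because two nondecreasing functions of $Y$ have nonnegative covariance. Now take $y=x+\sqrt{s-s'}G$ and average over $G$. Then $Y$ has the distribution of $|x+\sqrt sG|$, whatever the value of $s'$, and comparison with \eqref{eq:U} completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm:main}]
\textbf{Step 1: Reduction.} Since $\Theta$ is open, $t\nabla\kappa$ maps $\Theta$ onto the interior of the convex hull of the support of $\mu^t$, see Theorem 3.6 in \cite{Brown}. A continuous density of $\mu^t$ vanishes off this convex set. Thus log-concavity follows from the other assertions.

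Tilting multiplies $f_t$ by the exponential of an affine function, which does not affect positivity or $\nabla^2\log f_t$. After tilting and applying an affine map, we may therefore assume that $\theta=0$ and that $\mu^\tau$ has mean zero and identity covariance. Put $n=t/\tau$, which need not be an integer. Let $X\sim\mu^t$ and fix a unit vector $e\in\R^d$. We must show that $X/\sqrt n$ has a $C^2$ density $g$ with $g(0)>0$ and
\begin{equation}\label{eq:goal}
|\partial_e^2\log g(0)+1|\le K_Ld/n.
\end{equation}
Let $\chi$ be the characteristic function of $X/\sqrt n$. Lemma \ref{lem:cum}, applied to $\mu^\tau$, gives
$$
|\chi(\xi)|\le(1+|\xi|^2/n)^{-hn}\ \mbox{ on }\R^d,\qquad\chi(\xi)=e^{-|\xi|^2/2+H(\xi)}\ \mbox{ for }|\xi|<h\sqrt n,
$$
where $H=\sum_{j\ge3}H_j$ and $\|H_j\|\le\eta_j:=n(h\sqrt n)^{-j}$.

Fix $\gamma\ge48$ with $h\gamma/4\ge1+2\log(4/h)$, and set
$$
m=\lfloor\varepsilon n\rfloor,\qquad\rho=\sqrt{\gamma m},\qquad\beta=hn/4.
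$$
Here $\varepsilon\le1/\gamma$ is a positive constant, depending only on $h$, that we take small enough for \eqref{eq:P} and \eqref{eq:Q} below. We then take $K_L$ so large that $n>K_Ld$ implies $m\ge\max(d,3)$ and $\beta\ge d+2$. We will use the bound $\rE|G|^q\le(d+q)^{q/2}$ for integers $q\ge0$.

\medskip\noindent\textbf{Step 2: The truncated logarithm.} For our choice of $\eta_j$, we have $U(s,r)=nV(s,r/\sqrt n)$, where
$$
\partial_sV=\tfrac12(\partial_rV)^2,\qquad V(0,r)=\sum_{j\ge3}(r/h)^j.
$$
The series $V$ depends only on $h$ and, by the Cauchy--Kovalevskaya theorem, it converges near $(0,0)$. Write $V=\sum_{j\ge3}V_j(s)r^j$. Since $V_j'=\frac12\sum_{i+l=j+2}il\,V_iV_l$, induction shows that $V_j$ is a polynomial of degree at most $j-3$ with nonnegative coefficients. Hence $V_j(16)\le(16/s_0)^jV_j(s_0)$ for small $s_0>0$. It follows that $V_j(16)\le\Lambda^j$ for some $\Lambda$ depending only on $h$.

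For $\lambda\in\mathbb C$, $y\in\R$, and $k=0,1,2$, let
$$
P(\lambda,y)=\sum_{w=3}^m\lambda^wu_w(1,ye),\qquad P_k(\lambda)=\partial_y^kP(\lambda,0).
$$
A monomial $s^lr^j$ of weight $w\le m$ has $j\le m$ and $4^w=16^l4^j$. So, for $|\lambda|\le4$, Lemma \ref{lem:maj} gives
\begin{equation}\label{eq:P}
|P_k(\lambda)|\le\sum_{j=3}^mn^{1-j/2}(4\Lambda)^jj^2\,\rE|G|^{j-k}\le n\sum_{j\ge3}j^2\big(4\Lambda\sqrt{2m/n}\big)^j\le\frac m{10}.
\end{equation}
Indeed, once $4\Lambda\sqrt{2\varepsilon}\le1/2$, the third expression is at most a constant times $n(m/n)^{3/2}\le\sqrt\varepsilon\,m$.

In the same way, for small $\varepsilon$ we have $4\rho\le h\sqrt n/2$ and $|H(z)|\le m/10$ for all complex $z$ with $|z|\le4\rho$. Cauchy's estimate and homogeneity give
\begin{equation}\label{eq:Q}
|Q_w(\xi)|\le e^{m/10}\Big(\frac{|\xi|}{4\rho}\Big)^w\quad\mbox{for all }w\ge0,\ \xi\in\R^d.
\end{equation}

\medskip\noindent\textbf{Step 3: Comparison with the inversion integrals.} Let $\He_0(x)=1$, $\He_1(x)=x$, and $\He_2(x)=x^2-1$. For $k=0,1,2$, put
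$$
J_k=(2\pi)^{-d/2}\int_{\R^d}\He_k(e\cdot\xi)\chi(\xi)\rd\xi,\qquad \Phi_k(\lambda)=\partial_y^ke^{P(\lambda,y)}\big|_{y=0}.
$$
We show, by means of four estimates, that
\begin{equation}\label{eq:J}
|J_k-\Phi_k(1)|\le5e^{-m}.
\end{equation}

First, consider the region $|\xi|>\rho$. By Bernoulli's inequality,
$$
|\He_k(e\cdot\xi)\chi(\xi)|\le(1+|\xi|^2)|\chi(\xi)|\le(4/h)(1+|\xi|^2/n)^{-3\beta}.
$$
In particular, $g$ exists and is $C^2$. Since $\rho^2\le n$, we have $(1+\rho^2/n)^{-2\beta}\le e^{-h\gamma m/4}$. By log-convexity, $\Gamma(\beta)/\Gamma(\beta-d/2)\ge(\beta-d/2-1)^{d/2}\ge(\beta/2)^{d/2}$, and so
$$
(2\pi)^{-d/2}\int(1+|\xi|^2/n)^{-\beta}\rd\xi=\Big(\frac n2\Big)^{d/2}\frac{\Gamma(\beta-d/2)}{\Gamma(\beta)}\le(4/h)^{d/2}.
$$
Hence this region contributes at most $(4/h)^{1+d/2}e^{-h\gamma m/4}\le e^{-m}$ to $|J_k|$.

Second, the rest of $J_k$ equals $\sum_{w\ge0}\rE[\He_k(e\cdot G)Q_w(G)1_{[|G|\le\rho]}]$. By \eqref{eq:Q} and $\rE[\He_k(e\cdot G)^2]\le2$, the terms with $w>m$ contribute at most $e^{m/10}4^{-m}\le e^{-m}$.

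Third, remove the indicator from the terms with $w\le m$. By \eqref{eq:Q} and the Cauchy--Schwarz inequality, this changes their sum by at most
$$
\tfrac43e^{m/10}\,\rE\big[|\He_k(e\cdot G)|(|G|/\rho)^m\big]\le2e^{m/10}(3/\gamma)^{m/2}\le2e^{-m}.
$$

Fourth, Gaussian integration by parts gives
$$
\rE[\He_k(e\cdot G)Q_w(G)]=\partial_y^k\,\rE Q_w(ye+G)\big|_{y=0}.
$$
Take $s=\lambda^2$ and $x=\lambda ye$ in \eqref{eq:u}. This shows that, for $w\le m$, the last quantity is the coefficient of $\lambda^w$ in $\Phi_k$. The entire functions
$$
\Phi_0=e^{P_0},\qquad\Phi_1=P_1e^{P_0},\qquad\Phi_2=(P_2+P_1^2)e^{P_0}
$$
are bounded by $2e^{m/5}$ on $|\lambda|\le4$, by \eqref{eq:P}. Thus the sum of the coefficients with $w\le m$ differs from $\Phi_k(1)$ by at most $e^{m/5}4^{-m}\le e^{-m}$. This proves \eqref{eq:J}.

\medskip\noindent\textbf{Step 4: Conclusion.} Since $|e^{P_0(1)}|\ge e^{-m/10}$ and $5e^{-9m/10}\le1/2$, it follows from \eqref{eq:P} and \eqref{eq:J} that $J_0\ne0$ and
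$$
\frac{J_2}{J_0}-\Big(\frac{J_1}{J_0}\Big)^2=P_2(1)+O(m^2e^{-9m/10}),
$$
with an absolute implied constant. By Fourier inversion, $g(0)$, $\partial_eg(0)$, and $\partial_e^2g(0)$ equal $(2\pi)^{-d/2}$ times $J_0$, $-iJ_1$, and $-(J_2+J_0)$, respectively. As $g\ge0$, we get $g(0)>0$ and
$$
-\partial_e^2\log g(0)=1+P_2(1)+O(m^2e^{-9m/10}).
$$
The error term is at most $1/n$ times a constant depending only on $h$.

It remains to bound $P_2(1)$. If $w$ is odd, then $\partial_e^2u_w$ has odd weight and vanishes at $x=0$. If $w$ is even, then $U_w$ contains only powers $r^j$ with $j=2l+2$ and $l\ge1$. For $j\le m$, we have $\rE|G|^{2l}=d(d+2)\cdots(d+2l-2)\le d(2m)^{l-1}$. Lemma \ref{lem:maj} now gives
$$
|P_2(1)|\le\frac dn\sum_{l\ge1}(2l+2)^2\Lambda^{2l+2}(2\varepsilon)^{l-1}.
$$
The series converges and depends only on $h$. After enlarging $K_L$, we obtain \eqref{eq:goal}.
\end{proof}

Combining Theorem \ref{thrm:main} with Proposition \ref{prop:nec} gives the criterion, together with a result of Cram\'er--Wold type.

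\begin{cor}\label{cor:crit}
For a distribution $\mu$ on $\R^d$, the following are equivalent.\\
1. Some convolution power of $\mu$ is log-concave.\\
2. Some convolution power of $\mu$ satisfies $F(L)$ for some $L$.\\
3. The distribution $\mu$ is eventually log-concave.
\end{cor}

\begin{cor}\label{cor:CW}
Let $d\ge2$. If the projection of $\mu$ onto every two-dimensional subspace is log-concave, then $\mu^t$ is log-concave for every $t>K_2d$.
\end{cor}

The dependence on $d$ is optimal, both in Corollary \ref{cor:CW} and in \eqref{eq:hess}.

\begin{exam}
Let $\mu$ be the distribution of $\sqrt T\,G$, where $T$ is independent of $G$ and has the gamma distribution with shape $3/2$ and rate $1$. Every two-dimensional projection has a density proportional to $e^{-\sqrt2|x|}$, so $\mu$ satisfies $F(2)$. The density of $\mu^t$ is proportional to
$$
\int_0^\infty s^{(3t-d)/2-1}e^{-s-|x|^2/(2s)}\rd s.
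$$
For $t\le d/3$ this is unbounded, and hence not log-concave. For $3t>d+2$, we have $-\nabla^2\log f_t(0)=\big(1-\frac{d+2}{3t}\big)^{-1}(t\Sigma_0)^{-1}$.
\end{exam}

\section{Log-concavity when $\mu$ is infinitely divisible}\label{sec:id}

Let $\mu$ be infinitely divisible with Gaussian covariance $S$ and L\'evy measure $\nu$. By Theorem 25.17 in \cite{Sato}, $\theta\in\Theta$ if and only if $\int_{|x|>1}e^{\theta\cdot x}\nu(\rd x)<\infty$. When $\Theta$ is open, $|\hat\mu_\theta|=e^{-\psi_\theta}$, where
$$
\psi_\theta(\xi)=\tfrac12\xi\cdot S\xi+\int(1-\cos\xi\cdot x)e^{\theta\cdot x}\nu(\rd x),
$$
and $v_\theta(\xi)=\xi\cdot S\xi+\int(\xi\cdot x)^2e^{\theta\cdot x}\nu(\rd x)$. The criterion can therefore be read off from $S$ and $\nu$.

\begin{cor}\label{cor:id}
1. An infinitely divisible $\mu$ is eventually log-concave if and only if $\Theta$ is open and, for some $A\ge1$,
\begin{equation}\label{eq:A}
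\log v_\theta(\xi)\le A(1+\psi_\theta(\xi))\quad\mbox{for all }\theta\in\Theta,\ \xi\ne0.
\end{equation}
In this case, $\mu^t$ is log-concave for all $t>c_Ad$, where $c_A$ depends only on $A$.\\
2. If these conditions hold and $\nu$ is replaced by any $\nu'$ with $B^{-1}\nu\le\nu'\le B\nu$, where $B\ge1$, then they still hold with $A$ replaced by $AB+\log B$.
\end{cor}

\begin{proof}
If $\mu^t$ is log-concave, then Proposition \ref{prop:nec} shows that $\Theta$ is open and that $\log v_\theta\le\log(4/t)+2t\psi_\theta$. Conversely, \eqref{eq:A} implies that $\mu^{A/2}$ satisfies $F(L)$ with $L=\sqrt{A/2}\,e^{A/2}$, and Theorem \ref{thrm:main} applies. In the second part, $\Theta$ is unchanged, while $v_\theta$ and $\psi_\theta$ change by at most a factor of $B$.
\end{proof}

In particular, eventual log-concavity depends only on the order of magnitude of the L\'evy measure. No smoothness or monotonicity is needed. The next two lemmas help to verify \eqref{eq:A} when all exponential moments are finite.

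\begin{lemma}\label{lem:growth}
Assume that $\Theta=\R^d$. Fix $B\ge1$ and put $b_\theta=B(1+|\theta|)^B$. Assume that there are numbers $N_\theta\ge e^{|\theta|}/B$ such that, for all $\theta$ and $\xi$,
\begin{align*}
&v_\theta(\xi)\le N_\theta b_\theta|\xi|^2,&&\int(\xi\cdot x)^4e^{\theta\cdot x}\nu(\rd x)\le N_\theta b_\theta|\xi|^4,\\
&\psi_\theta(\xi)\ge(N_\theta/b_\theta)\min(1,|\xi|^2),&&\psi_\theta(\xi)\ge B^{-1}\log(1+|\xi|^2).
\end{align*}
Then \eqref{eq:A} holds with an $A$ that depends only on $B$.
\end{lemma}

\begin{proof}
We suppress $\theta$ and $\xi$. If $|\xi|\le1/b$, then the fourth moment above is at most $(N/b)|\xi|^2\le\psi$. From $1-\cos x\ge x^2/2-x^4/24$ we get $\psi\ge v/2-\psi/24$, and so $\log v\le v\le3\psi$.

If $|\xi|>1/b$, then $\psi\ge N/b^3$ and
$$
\log v\le\log(N/b^3)+4\log b+\log(1+|\xi|^2)\le(1+B)\psi+4\log b.
$$
Since $b$ grows polynomially in $|\theta|$, we have $b^3\log b\le B'N$ for some $B'$ depending only on $B$. Thus $\log b\le B'\psi$.
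\end{proof}

\begin{lemma}\label{lem:rad}
Let $d\in\{1,2\}$, $S=0$, and $\nu(\rd x)=q(|x|)\rd x$, where $q$ is nonincreasing. Assume that, for some $\delta\in(0,1)$ and all $\xi$,
$$
q(1)\ge\delta,\qquad\psi_0(\xi)\ge\delta\log(1+|\xi|^2),\qquad\int|x|^2e^{\delta|x|^{1+\delta}}\nu(\rd x)\le1/\delta.
$$
Then $\Theta=\R^d$ and \eqref{eq:A} holds with an $A$ that depends only on $\delta$.
\end{lemma}

\begin{proof}
The last assumption gives $\Theta=\R^d$. We apply Lemma \ref{lem:growth} with
$$
N_\theta=\sup_{r\ge1}e^{r|\theta|}q(r)\ge\delta e^{|\theta|}.
$$
By symmetry, $e^{\theta\cdot x}$ may be replaced by $\cosh(\theta\cdot x)$ in $\psi_\theta$, so $\psi_\theta\ge\psi_0$.

Write $\theta=|\theta|e$ with $|e|=1$ and let $\epsilon=1/(1+|\theta|)$. For $r\ge1$, on the ball with center $(r-\epsilon)e$ and radius $\epsilon$, we have $e^{\theta\cdot x}q(|x|)\ge e^{r|\theta|-2}q(r)$. The characteristic function of the uniform distribution on the unit ball has modulus at most $1-c\min(1,|\xi|^2)$ for some $c>0$. Integrating over our ball and taking the supremum over $r$ gives
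\begin{equation}\label{eq:ball}
\psi_\theta(\xi)\ge c'\epsilon^4N_\theta\min(1,|\xi|^2)
\end{equation}
with an absolute constant $c'>0$. In particular, $N_\theta<\infty$.

Finally, let $\ell=1+(2|\theta|/\delta)^{1/\delta}$ and split $\int(|x|^2+|x|^4)e^{\theta\cdot x}\nu(\rd x)$ into three parts. The part over $|x|\le1$ is at most $2e^{|\theta|}/\delta\le2N_\theta/\delta^2$. The part over $1<|x|\le\ell$ is at most $2\pi\ell^6N_\theta$. For $|x|>\ell$, we have $\theta\cdot x\le\delta|x|^{1+\delta}/2$, so the third part is bounded in terms of $\delta$.
\end{proof}

We can now show that Corollary \ref{cor:CW} fails for one-dimensional projections, no matter how many convolutions are taken.

\begin{exam}
On $\R^2$, let $S$ be the identity and let $\nu$ be the length measure on the three segments $[-1,1]\times\{\pm1\}$ and $\{0\}\times[-2,2]$. For $\theta=(T,0)$ and $\xi=(0,2\pi)$, we have $\psi_\theta(\xi)=2\pi^2+4$, while $v_\theta(\xi)\to\infty$ as $T\to\infty$. By Corollaries \ref{cor:crit} and \ref{cor:id}, no convolution power of $\mu$ is log-concave.

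Now project onto a unit vector $(e_1,e_2)$, and put $r=\max(|e_1|+|e_2|,2|e_2|)\in[1,2]$. The projected L\'evy measure is symmetric, has mass at most $8$, is supported in $[-r,r]$, and dominates Lebesgue measure on $[r-1,r]$. Lemma \ref{lem:growth} applies with $N_\theta=e^{r|\theta|}$ and an absolute $B$. Indeed, the two upper bounds are clear, and the Gaussian part gives the logarithmic lower bound. The other lower bound follows as in \eqref{eq:ball}, by integrating over $[r-1/(1+|\theta|),r]$ or its reflection. Hence there is a $t$ for which every one-dimensional projection of $\mu^t$ is log-concave.
\end{exam}

\section{Log-concavity when $\mu$ is $p$-RDTS}\label{sec:rdts}

We begin with the univariate distributions of \cite{G21}. These have no Gaussian part and L\'evy density
$$
D|x|^{-1-\alpha}e^{-a^p|x|^p}1_{[x<0]}+Cx^{-1-\alpha}e^{-b^px^p}1_{[x>0]},
$$
where $\alpha<2$, $a,b>0$, $C,D\ge0$, and $C+D>0$. For comparison, we allow every $p>0$. We will use the fact that, for some $c_0>0$,
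\begin{equation}\label{eq:cin}
\int_0^1(1-\cos xy)y^{-1}\rd y\ge c_0\log(1+x^2),\qquad x\in\R.
\end{equation}
This holds because the left side is continuous, positive for $x\ne0$, and asymptotic to $x^2/4$ at zero and to $\log|x|$ at infinity.

\begin{thrm}\label{thrm:uni}
The distribution above is eventually log-concave if and only if either $\alpha\in[0,2)$ and $p>1$, or $\alpha=0$ and $p=1$.
\end{thrm}

\begin{proof}
If $\alpha<0$, then every power has an atom. If $p<1$, or if $p=1$ and $\alpha>0$, then $\Theta$ contains one of its boundary points. If $\alpha=0$ and $p=1$, then high powers are, up to a shift, convolutions of gamma and reflected gamma distributions with shape at least one, and these are log-concave.

Let $\alpha\in[0,2)$ and $p>1$. Convolution preserves log-concavity, so it suffices to verify \eqref{eq:A} when $D=0$ and $b=C=1$. By \eqref{eq:cin}, Lemma \ref{lem:rad} applies to the symmetric L\'evy density $|x|^{-1-\alpha}e^{-|x|^p}$. For $\theta\ge0$, deleting the negative jumps decreases $v_\theta$, and it decreases $\psi_\theta$ by at most a factor of two. This gives \eqref{eq:A} for $\theta\ge0$.

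For $\theta<0$, put $\lambda=1+|\theta|$. Since $e^{-x^p}\le e^{1-x}$, we have $v_\theta(\xi)\le e\Gamma(2-\alpha)\lambda^{\alpha-2}\xi^2$. Integrating only over $(0,1/\lambda)$, and using \eqref{eq:cin} and Bernoulli's inequality, gives
$$
\psi_\theta(\xi)\ge c_0e^{-2}\lambda^\alpha\log(1+\xi^2/\lambda^2)\ge c_0e^{-2}\log(1+\lambda^{\alpha-2}\xi^2).
$$
Thus \eqref{eq:A} holds in this case as well.
\end{proof}

Now let $d\ge2$ and let $\sigma$ be the uniform probability measure on the unit sphere. The isotropic $p$-tempered $\alpha$-stable distribution, a member of the class studied in \cite{G12}, is the symmetric infinitely divisible distribution $\mu$ with no Gaussian part and L\'evy measure
$$
\nu(E)=\int\!\!\int_0^\infty1_E(ru)\,r^{-1-\alpha}e^{-r^p}\rd r\,\sigma(\rd u).
$$
Let $t_d=\inf\{t>0:\mu^t\mbox{ is log-concave}\}$.

\begin{thrm}\label{thrm:iso}
Fix $\alpha\in(0,2)$ and $p>0$.\\
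1. If $p\le1$, then $t_d=\infty$.\\
2. If $1<p\le2$, then $\mu$ is eventually log-concave for every $d$, but $t_d/d\to\infty$ as $d\to\infty$.\\
3. If $p>2$, then there are $c_1,c_2>0$, depending only on $\alpha$ and $p$, such that $\mu^t$ is not log-concave for $t<c_1d$ and is log-concave for all $t>c_2d$.
\end{thrm}

\begin{proof}
If $p<1$, then $\Theta=\{0\}$, and if $p=1$, then $\Theta$ is the closed unit ball. The first part follows from Proposition \ref{prop:nec}. From now on $p>1$, so that $\Theta=\R^d$.

We dilate $\mu$ by $\sqrt d$, which does not affect log-concavity. The jumps are then $rZ$, where $Z$ is uniform on the sphere of radius $\sqrt d$. We can write $G=(|G|/\sqrt d)Z$ with independent factors, and $\rE(|G|^2/d)^l\ge1$ for integers $l\ge0$. Hence every mixed moment of $(Z_1,Z_2)$ lies between zero and the corresponding moment of $(G_1,G_2)$, and it converges to the latter as $d\to\infty$.

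\medskip\noindent\textbf{Upper bounds.} Since $v_\theta(\xi)$ and $\psi_\theta(\xi)$ depend only on the projection onto a plane containing $\theta$ and $\xi$, it suffices to verify \eqref{eq:A} for the projection onto the first two coordinates. We check the assumptions of Lemma \ref{lem:rad}. The L\'evy density on $\R^d$ is radially nonincreasing, and hence so is the projected density $q$.

Put $Z'=(Z_1,Z_2)$. We have $\rE|Z'|^2=2$ and $\rE|Z'|^4\le8$, so the Paley--Zygmund and Markov inequalities give $\rP(|Z'|\ge1)\ge1/8$ and $\rP(1\le|Z'|\le4)\ge3/32$. Considering the mass of the annulus $1\le|x|\le8$ shows that
$$
64\pi q(1)\ge\frac3{32}\int_1^2r^{-1-\alpha}e^{-r^p}\rd r.
$$
By rotational invariance, $\rP(|\xi\cdot Z'|\ge|\xi|/2)\ge1/12$ for $\xi\in\R^2$. So \eqref{eq:cin} gives
$$
\psi_0(\xi)\ge c_0e^{-1}\rE\log(1+(\xi\cdot Z')^2)\ge\frac{c_0}{48e}\log(1+|\xi|^2).
$$
Thus the first two assumptions hold uniformly in $d$. For fixed $d$, the third holds for small $\delta$, since $|Z'|\le\sqrt d$ and $p>1$.

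If $p>2$, then $p'=2p/(p+2)>1$, and Young's inequality gives $(r|Z'|)^{p'}\le r^p+|Z'|^2$. For $\delta\le\min(p'-1,1/8)$, the integral in the third assumption is therefore at most
$$
e\int_0^\infty r^{1-\alpha}e^{-7r^p/8}\rd r\ \rE\big[|Z'|^2e^{|Z'|^2/8}\big].
$$
By the comparison of moments, this is bounded uniformly in $d$. In this case $\delta$, and hence $A$, can be chosen independently of $d$. Corollary \ref{cor:id} now gives the positive assertions in parts 2 and 3.

\medskip\noindent\textbf{Lower bounds.} If $g$ is an integrable log-concave function on $[0,\infty)$, then $k\mapsto\Gamma(k)^{-1}\int_0^\infty r^{k-1}g(r)\rd r$ is log-concave on $(0,\infty)$, see \cite{Bor}. For a rotationally invariant log-concave vector $Y$ in $\R^k$, this gives
$$
\frac{k+2}{3k}\,\frac{\rE Y_1^4}{(\rE Y_1^2)^2}=\frac{\rE|Y|^4}{(\rE|Y|^2)^2}\le\frac{(k+2)(k+3)}{k(k+1)}.
$$
Thus the excess kurtosis of $Y_1$ is at most $6/(k+1)$. If $\mu^t$ is log-concave, we can tilt it by $(\theta,0,\dots,0)$ and apply this bound to the last $k=d-1$ coordinates. We obtain, for every $\theta\ge0$,
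\begin{equation}\label{eq:low}
\frac{t_d}d\ge\frac{a_4(\theta)}{6a_2(\theta)^2},\qquad a_j(\theta)=\int_0^\infty\rE\big[Z_2^je^{\theta rZ_1}\big]r^{j-1-\alpha}e^{-r^p}\rd r.
\end{equation}
Taking $\theta=0$ and using $\rE Z_2^4\ge\rE Z_2^2=1$ completes the proof of part 3.

For $j=0,2,4$ and $s\ge0$, the comparison of moments shows that $\rE[Z_2^je^{sZ_1}]$ is at most $e^{s^2/2}\rE G_2^j$ and converges to it as $d\to\infty$. If $p=2$ and $\theta^2<2$, then, by dominated convergence, $a_4(\theta)/a_2(\theta)^2$ tends to $(1-\theta^2/2)^{-\alpha/2}$ times a positive constant depending only on $\alpha$. Letting $\theta\uparrow\sqrt2$ shows that $t_d/d\to\infty$.

Finally, let $1<p<2$. By Fatou's lemma, $a_2(\theta)\to\infty$ as $d\to\infty$ for each $\theta>0$, while $a_2(0)$ does not depend on $d$. By continuity, for large $d$ there are $\theta_d\to0$ with $a_2(\theta_d)=2a_2(0)$. Fix $R>0$. The range $r\le R$ contributes at most $e^{\theta_d^2R^2/2}a_2(0)$ to $a_2(\theta_d)$. So, for large $d$, the range $r>R$ contributes at least $a_2(0)/2$.

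Let $\phi(s)=\rE e^{sZ_1}$. Since $\rE e^{sZ_1+yZ_2}=\phi(\sqrt{s^2+y^2})$, we have $\rE[Z_2^2e^{sZ_1}]=\phi'(s)/s$. By the Cauchy--Schwarz inequality,
$$
\frac{\rE[Z_2^4e^{sZ_1}]}{\rE[Z_2^2e^{sZ_1}]}\ge\frac{\phi'(s)}{s\phi(s)}\ge\frac1{2(1+s)},\qquad s>0.
$$
For $s\le1$, the middle term is at least $e^{-1/2}$, because $\phi'(s)/s\ge1$ and $\phi(s)\le e^{1/2}$. For $s>1$, the last inequality then follows because $\phi'/\phi$ is increasing. Hence, for large $d$,
$$
a_4(\theta_d)\ge\frac{R^2}{2(1+R)}\cdot\frac{a_2(0)}2.
$$
Since $R$ is arbitrary, \eqref{eq:low} gives $t_d/d\to\infty$.
\end{proof}

Isotropy is not needed for the upper bounds. By the second part of Corollary \ref{cor:id}, they remain valid when $\nu$ is multiplied by any measurable function with values in $[1/B,B]$, with $c_2$ now depending on $B$ as well.

\section{Discussion}

For $t>K_Ld\tau$, Theorem \ref{thrm:main} describes the curvature of $\log f_t$ throughout the interior of the support in terms of the cumulant function alone. The log-likelihood in a linear regression with errors from $\mu^t$ is then concave in the coefficients. Likewise, when $s$ and $t$ both exceed the threshold, the bridge densities, which are proportional to $f_s(x)f_t(z-x)$, are log-concave. Samplers such as those in \cite{Dev,LV} therefore apply to them, provided that the densities can be evaluated. We have not studied the cost of that evaluation, and the constants produced by our proof are too large for numerical use.

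Two quantitative questions remain. The first is to find the best constant in Corollary \ref{cor:CW}, which is at least $1/3$ by Example 1. The second is to find the rate of growth of $t_d$ when $1<p\le2$, a range that includes the original RDTS tempering.

\end{document}
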